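\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1:}\par\noindent}

\title{\bf Trading cis for trans entanglement on
unitary interference channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-user quantum interference channel, a sender can be entangled
with her own receiver (cis entanglement) or with the other receiver
(trans entanglement). We compare the two resources when sender $i$ and
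receiver $j$ share $E_{ij}$ ebits per channel use. For the gate
$\ket{x_1,x_2}\mapsto\ket{x_1+x_2,x_1+zx_2}$ over a finite field $\F$,
with $z$ outside the prime subfield, we prove that the capacity region
for classical messages is
\[
\sum_{j=1}^2\max\{R_j/2,\;R_j-E_{ij}\}\le\log|\F|,\qquad i=1,2.
\]
These inequalities are an outer bound for every perfect tensor of the
same dimension. With right hand side $1$, they give the degrees of
freedom region of a lossless beam splitter of any irrational
transmissivity. That channel therefore has $1$ degree of freedom in
total without entanglement, $4/3$ with cis entanglement alone, $4/3$
with trans entanglement alone, and $2$ with both. At every rational
transmissivity in $(0,1)$ the values $1$ and $2$ persist, but both
middle values fall strictly below $4/3$.
\end{abstract}

\section{Introduction}
In an interference channel, senders $A_1$ and $A_2$ transmit
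independent messages to their respective receivers $B_1$ and $B_2$
through a common medium. Fawzi {\it et al}~\cite{fawzi} studied the
quantum version, with bipartite unitaries among their examples, and
Guha, Savov and Wilde~\cite{guha} studied optical interference channels.
Sen~\cite{sen} proved a Han-Kobayashi inner bound with entanglement
assistance. He called entanglement on the links $A_1B_1$ and $A_2B_2$
{\em cis}, and entanglement on the links $A_1B_2$ and $A_2B_1$
{\em trans}. His Theorem~4 uses the first kind, and the remark after it
sets the second aside as unnatural.

This paper asks what a trans ebit is worth compared with a cis ebit.
On two parallel noiseless wires it is worth nothing. The question is of
interest when both inputs reach both outputs, as they do in a beam
splitter. A sender cannot use trans entanglement to superdense code to
her own receiver, so one might expect it to remain the weaker resource.

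Earlier results do not settle this. The theorem of Hsieh, Devetak and
Winter~\cite{hdw} concerns a single receiver, and the gains for
interference channels in \cite{quek,hawellek} come from entanglement
between the senders. Entanglement between a receiver and the party
controlling a second input appears in \cite{hp,kmwy}, but there that
party has no message to deliver. Lami {\it et al}~\cite{lami} showed
that a suitable state at the second port of a beam splitter lets quantum
information pass at any positive transmissivity. Closest to our setting,
Wang and Jiang~\cite{wang} found pairs of Gottesman-Kitaev-Preskill
codes that cross a beam splitter of rational transmissivity
simultaneously and perfectly. Combined with superdense coding, these are
cis assisted codes. However, their exact construction has infinite
energy, its dimensions are tied to the denominator of the
transmissivity, and it does not determine the optimal rates.

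We find the complete trade-off between the two rates and the four
entanglement rates for a family of finite dimensional gates, and to
first order in the logarithm of the photon number for lossless beam
splitters of irrational transmissivity. Sending $R$ bits over a
noiseless wire with the help of $E$ ebits takes $\max\{R/2,R-E\}$
qubits. On our channels, a rate pair is achievable exactly when
{\em each} sender's input is large enough to carry {\em both} messages
in this way, using her own entanglement with the two receivers. In
particular, the region is unchanged if the senders exchange their
entangled shares, which turns every cis ebit into a trans ebit and
conversely. To our knowledge, this trade-off had not been determined for
any channel on which both kinds of entanglement help.

We also show that the irrationality assumption is needed. With cis
entanglement alone, or with trans entanglement alone, the total number
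of degrees of freedom of the lossless beam splitter is continuous at
every irrational transmissivity and discontinuous at every rational one
in $(0,1)$. Etkin and Ordentlich~\cite{eo} discovered such
discontinuities in classical Gaussian interference channels with three
or more users. A fully connected scalar Gaussian channel with two users
always has one degree of freedom~\cite{etw}.

Our cis code is a coherent version, in the spirit of
Devetak~\cite{devetak}, of the cooperative jamming scheme of Xie and
Ulukus~\cite{xie}. The trans code adds a third aligned digit to each
input and writes half of the message into the phase of the jamming
signal. On the beam splitter we use real interference
alignment~\cite{motahari} and self-similar constellations~\cite{wsv}.
The converses for the beam splitter rest on an inequality of De Palma
and Trevisan~\cite{dpt}.

\subsection{Organisation of the paper}
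Section~\ref{sec:prelim} defines the model and collects the entropy
inequalities that we need. Section~\ref{sec:outer} proves the outer
bound, and Section~\ref{sec:align} gives the coding scheme in abstract
form. Sections~\ref{sec:linear} and~\ref{sec:bs} treat linear gates and
the beam splitter. Section~\ref{sec:concl} describes what remains open.

\section{Preliminaries}
\label{sec:prelim}
Logarithms are to base two. Hilbert spaces are separable, and every
system that we consider has finite von Neumann entropy $S(\cdot)$.
Systems are {\em independent} if they are in a product state. We freely
use strong subadditivity, weak monotonicity $S(X|C)+S(X|T)\ge0$, and the
Araki-Lieb bound $|S(X|Z)|\le S(X)$. An $n$-mode system with at most
$nN$ photons on average has entropy at most $ng(N)$, where
$g(N):=(N+1)\log(N+1)-N\log N$. For $N\ge1$, $g(N)=\log N+O(1)$.

Our channels are unitaries $X_1X_2\to Y_1Y_2$. Sender $A_i$ supplies
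$X_i$ and receiver $B_j$ obtains $Y_j$. The same letters denote the
registers of $n$ channel uses.

\begin{definition}
Let $E=(E_{ij})\in[0,\infty]^{2\times2}$. In a code of length $n$ with
budget $E$, each pair $A_i,B_j$ shares a pure state, independent of the
other three. The share $Z_{ij}$ of $B_j$ has finite entropy, at most
$nE_{ij}$. Sender $A_i$ has a uniformly random message $M_i$, and
prepares $X_i$ by applying to her two shares a quantum channel depending
on $M_i$. Receiver $B_j$ measures $Y_jZ_{1j}Z_{2j}$ to guess $M_j$. The
{\em capacity region} is the closure of the set of rate pairs achievable
with vanishing error probability.
\end{definition}

\begin{definition}
A unitary $U:X_1X_2\to Y_1Y_2$, with all four registers of dimension
$D$, is a {\em perfect gate} (or perfect tensor) if
\[
\Tr_{Y_{3-j}}\bigl[U(\one^{X_i}\otimes\sigma^{X_{3-i}})U^\dagger\bigr]
=\Tr[\sigma]\,\one^{Y_j}
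\]
for all operators $\sigma$ and all $i,j\in\{1,2\}$.
\end{definition}

\begin{definition}
The {\em beam splitter} of transmissivity $\eta\in(0,1)$ maps input
modes $\hat a_1,\hat a_2$ to the output modes
$\sqrt\eta\,\hat a_1+\sqrt{1-\eta}\,\hat a_2$ for $B_1$ and
$-\sqrt{1-\eta}\,\hat a_1+\sqrt\eta\,\hat a_2$ for $B_2$. Each sender
may use $N$ photons per channel use on average. For
$e\in[0,\infty]^{2\times2}$, the {\em degrees of freedom region}
$\cD_\eta(e)$ is the closure of the set of $(d_1,d_2)$ such that, for
all large $N$, $(d_1\log N,d_2\log N)$ lies in the capacity region with
budget $e\log N$.
\end{definition}

Our results are expressed through the region
\[
\cR(K,E):=\Bigl\{(R_1,R_2)\in[0,\infty)^2:\
\sum_{j=1}^2\max\{R_j/2,\,R_j-E_{ij}\}\le K\ \text{ for } i=1,2\Bigr\}.
\]

The next fact is Theorem~1 of \cite{dpt} for two linear maps of weight
one. The classical Brascamp-Lieb constant appearing there is, in this
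case, minus the logarithm of the determinant $(\sin\theta)^{2n}$.

\begin{fact}[\cite{dpt}]
\label{fact:dpt}
Let $X_1,X_2$ be $n$-mode systems of finite mean energy, in any joint
state with a system $Z$ of finite entropy. For a unit vector
$u\in\mathbb{R}^2$, let $X_u$ be the subsystem with modes
$u_1\hat a_{1,k}+u_2\hat a_{2,k}$, $1\le k\le n$. If the unit vectors
$u,v$ make an angle $\theta\in(0,\pi)$, then
\[
S(X_1X_2|Z)\le S(X_u|Z)+S(X_v|Z)+n\log(1/\sin^2\theta).
\]
\end{fact}

For a perfect gate put $\Lambda:=\log D$ and $\gamma:=0$. For a beam
splitter put $\Lambda:=g(2N)$ and $\gamma:=-\log\min\{\eta,1-\eta\}$. In
both cases every code has $S(X_i),S(Y_j)\le n\Lambda$.

\begin{lemma}
\label{lem:basic}
Apply $n$ uses of a perfect gate or a beam splitter to $X_1X_2$, where
$X_1Z_1$ is independent of $X_2Z_2$ and bosonic inputs have finite mean
energy. Then, for all $i,j$,
\begin{align}
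S(Y_j|Z_1Z_2)&\ge S(X_i|Z_i)-n\gamma,\label{eq:noise}\\
I(Z_1:Y_1)+I(Z_1:Y_2)&\le2S(X_1).\label{eq:clone}
\end{align}
\end{lemma}
\begin{proof}
Put $Z:=Z_1Z_2$, so that $S(X_i|Z_i)=S(X_i|X_{3-i}Z)$. For a perfect
gate, the channel to $Y_j$ maps $\one^{X_i}\otimes\rho^{X_{3-i}Z}$ to
$\one^{Y_j}\otimes\rho^Z$. Monotonicity of relative entropy then gives
\eqref{eq:noise}. For a beam splitter, apply Fact~\ref{fact:dpt} to the
subsystems $Y_j$ and $X_{3-i}$, for which
$\sin^2\theta\in\{\eta,1-\eta\}$.

For \eqref{eq:clone}, let $Z_1'$ purify $X_1Z_1$. Replacing $Z_1$ by
$Z_1Z_1'$ can only increase the left hand side. By weak monotonicity it
is then at most $2S(Z_1Z_1')=2S(X_1)$.
\end{proof}

We also need the best approximation property of continued fractions.
\begin{fact}[\cite{khinchin}]
\label{fact:cf}
Let $z$ be irrational and let $q$ be the denominator of one of its
infinitely many convergents. Then $|az+a'|\ge1/(2q)$ for all integers
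$(a,a')\ne(0,0)$ with $|a|<q$.
\end{fact}

\section{The outer bound}
\label{sec:outer}
\begin{theorem}[Outer bound]
\label{thm:outer}
The capacity region of a perfect gate or a beam splitter with budget $E$
is contained in $\cR(\Lambda+\gamma,E)$. In particular,
$\cD_\eta(e)\subseteq\cR(1,e)$ for every $\eta\in(0,1)$.
\end{theorem}
\begin{proof}
Put $K:=\Lambda+\gamma$ and $I_j:=I(M_j:Y_jZ_{1j}Z_{2j})$. By Fano's
inequality, $nR_j\le I_j+o(n)$. We prove the constraint belonging to
$A_1$; the argument for $A_2$ is the same. Write $X:=X_1$, $M:=M_1$,
$C:=Z_{11}$ and $T:=Z_{12}$. The encoder does not act on $C$ or $T$, so
$M$, $C$ and $T$ are mutually independent. Data processing and
\eqref{eq:noise} give
\begin{align}
I_1&\le I(M:XC)\le I(MC:X)=:J,\label{eq:own}\\
I_2&\le S(Y_2)-S(Y_2|TM_2Z_{22})\le nK-S(X|T).\label{eq:other}
\end{align}
Thus $S(X|T)$ measures the harm that $A_1$ does to $B_2$. We bound it
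from below in four ways. First note that
\begin{align}
-S(X|MC)&=J-S(X)\ge J-nK,\label{eq:aux1}\\
S(X|T)&=I(MC:XT)+S(X|MCT)\ge J+S(X|MCT).\label{eq:aux2}
\end{align}
\begin{enumerate}
\item Since $M$ is classical, $S(X|MCT)\ge-S(C)-S(T)$. By
\eqref{eq:aux2}, $S(X|T)\ge J-S(C)-S(T)$.
\item Weak monotonicity and \eqref{eq:aux1} give $S(X|T)\ge J-nK$.
\item Since $J\le I(MC:XT)\le2S(XT)$, we have $S(X|T)\ge J/2-S(T)$.
\item The Araki-Lieb bound, applied for each value of $M$, gives
\[
S(X|MCT)=S(XC|MT)-S(C)\ge-S(XC|M)-S(C)=-S(X|MC)-2S(C).
\]
By \eqref{eq:aux1} and \eqref{eq:aux2}, $S(X|T)\ge2J-nK-2S(C)$.
\end{enumerate}
Substitute these bounds into \eqref{eq:other}, use \eqref{eq:own}, and
let $n\to\infty$. We obtain, in the same order,
\begin{align*}
(R_1-E_{11})+(R_2-E_{12})&\le K,& R_1/2+R_2/2&\le K,\\
R_1/2+(R_2-E_{12})&\le K,& (R_1-E_{11})+R_2/2&\le K.
\end{align*}
Together they form the constraint $i=1$. The last claim holds because
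$K=\log N+O(1)$ for a beam splitter.
\end{proof}

\section{The alignment lemma}
\label{sec:align}
We first reduce achievability to the following operating points.
Quantities that are not mentioned are zero.
\begin{center}
\begin{tabular}{lll}
plain$_j$: & $R_j=K$; & \\
dense$_j$: & $R_j=2K$, & $E_{1j}=E_{2j}=K$;\\
cis: & $R_1=R_2=2K/3$, & $E_{11}=E_{22}=K/3$;\\
trans: & $R_1=R_2=2K/3$, & $E_{12}=E_{21}=K/3$.
\end{tabular}
\end{center}

\begin{lemma}
\label{lem:share}
Every point of $\cR(K,E)$ is obtained, within the budget $E$, by time
sharing between these operating points.
\end{lemma}
\begin{proof}
Rescale so that $K=1$, and put $s:=R_1+R_2-1$. If $s\le0$, the plain
points suffice. Otherwise, the constraints say that
$\sum_j\min\{R_j/2,E_{ij}\}\ge s$ for each $i$. So we can choose
$0\le f_{ij}\le\min\{R_j/2,E_{ij}\}$ with $f_{i1}+f_{i2}=s$. Put
\[
\pi_j:=\min\{f_{1j},f_{2j}\},\qquad
\pi:=|f_{11}-f_{21}|=|f_{22}-f_{12}|.
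\]
Use dense$_j$ for time $\pi_j$. For time $3\pi$, use cis if
$f_{11}\ge f_{21}$ and trans otherwise. This consumes exactly $f_{ij}$
ebits on the link $A_iB_j$, and gives user $j$ the rate
$2(\pi_j+\pi)=2\max_if_{ij}\le R_j$. Supply the remaining rate by
plain$_j$. The total time is
$R_1+R_2-(\pi_1+\pi_2+\pi)=R_1+R_2-s=1$.
\end{proof}

The cis and trans points both come from one isometry. Let $\cU,\cV$ be
subsets of an abelian group $G$, of one of two kinds. Either
$\cU=\cV=G$ is finite, and we put $\epsilon:=0$. Or $G=\mathbb{Z}$ and
$\cU,\cV$ are finite intervals starting at $0$, and we put
$\epsilon:=4|\cV|/|\cU|$. Sender $A_i$ holds three digits
$v_i\in\cV$, $u_i\in\cU$, $w_i\in\cV$, and the {\em other} receiver
holds a copy of $w_i$. The {\em aligned map} is the isometry
\begin{equation}
\label{eq:aligned}
\begin{split}
&\ket{v_1,u_1,w_1}^{A_1}\ket{v_2,u_2,w_2}^{A_2}
\ket{w_2}^{B_1}\ket{w_1}^{B_2}\\
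&\qquad\longmapsto\
\ket{v_1,w_2,s_1,s_2}^{B_1}\ket{v_2,w_1,s_1,s_2}^{B_2},
\end{split}
\end{equation}
where $s_1:=u_1+v_2+w_2$ and $s_2:=u_2+v_1+w_1$.

\begin{lemma}[Alignment lemma]
\label{lem:align}
With one use of the aligned map, each $A_i$ can send one of $|\cV|^2$
messages to $B_i$, with error probability at most $\epsilon$. This can
be done with $\log|\cV|$ ebits on each cis link and no trans
entanglement. It can also be done with $\log|\cV|$ ebits on each trans
link and no cis entanglement.
\end{lemma}
\begin{proof}
Fix $|\cV|$ characters of $G$ that are orthogonal on $\cV$. If $G$ is
finite take all its characters, and if $G=\mathbb{Z}$ take those of
period $|\cV|$.

\head{Encoding}
In the cis code, $A_i$ superdense codes her message on her half of a
maximally entangled state shared with $B_i$, and uses that half as the
register $v_i$. She puts $u_i$ in the uniform superposition over $\cU$.
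Both copies of $w_i$ are set to $0$.

In the trans code, the two copies of $w_i$ are the halves of the
maximally entangled state $|\cV|^{-1/2}\sum_w\ket{w}\ket{w}$. The
message of $A_i$ is a pair consisting of an element of $\cV$ and one of
the characters, $\chi_i$. She writes the element into $v_i$, and
prepares $u_i$ in the state $|\cU|^{-1/2}\sum_u\chi_i(u)\ket{u}$.

\head{Decoding}
Call $(s_1,s_2)$ {\em good} if $s_i-v-w\in\cU$ for both $i$ and all
$v,w\in\cV$. The receivers may measure $(s_1,s_2)$. Suppose the outcome
is good. Then every value of $(v_1,w_1,v_2,w_2)$ is compatible with it
for exactly one $(u_1,u_2)\in\cU^2$.

In the cis code all values of $(u_1,u_2)$ have the same amplitude. Hence
the registers $v_1,v_2$ reach $B_1,B_2$ undisturbed, and Bell
measurements recover the messages.

In the trans code, the amplitude of $(w_1,w_2)$ is proportional to
$\chi_1(s_1-v_2-w_2)\,\chi_2(s_2-v_1-w_1)$. Up to a global phase and
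normalisation, the remaining state is therefore
\[
\Bigl(\ket{v_1}\sum_{w\in\cV}\overline{\chi_1(w)}\ket{w}\Bigr)^{B_1}
\otimes
\Bigl(\ket{v_2}\sum_{w\in\cV}\overline{\chi_2(w)}\ket{w}\Bigr)^{B_2}.
\]
The phase applied by $A_1$ has moved to the register that $B_1$ shared
with $A_2$. Each $B_i$ now reads off $v_i$ and $\chi_i$ with certainty.

\head{Error probability}
In both codes, the computational basis distribution of $u_i$ is uniform
and independent of the other digits. For finite $G$ every outcome is
good. For $G=\mathbb{Z}$ we need $2|\cV|-2\le s_i\le|\cU|-1$. For each
$i$, this fails with probability at most $2|\cV|/|\cU|$.
\end{proof}

We shall realise the aligned map on channels that deliver $x_1+x_2$ to
$B_1$ and $x_1+zx_2$ to $B_2$. For coefficients $P,Q$ to be chosen,
define
\[
L_1(a_1,a_2,a_3):=zPa_1+Qa_2+Pa_3,\qquad
L_2(a_1,a_2,a_3):=zQa_1+zPa_2+Qa_3.
\]
The inputs are
\begin{equation}
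\label{eq:in}
x_1:=L_1(v_1,u_1,w_1),\qquad x_2:=z^{-1}L_2(v_2,u_2,w_2).
\end{equation}
Expanding both sides shows that
\begin{equation}
\label{eq:out}
\begin{split}
x_1+x_2&=L_1(v_1,\;u_1+v_2,\;u_2+w_1)+z^{-1}Qw_2,\\
x_1+zx_2&=L_2(v_2,\;u_2+v_1,\;u_1+w_2)+Pw_1.
\end{split}
\end{equation}
Each receiver can coherently subtract the last term, using his copy of
$w_2$ or $w_1$ as the control. If $L_j$ is injective on the triples that
occur, $B_j$ then holds its three arguments. Reversible local additions
turn the second and third arguments into $s_1$ and $s_2$, in some order.
This implements \eqref{eq:aligned}.

\section{Linear gates}
\label{sec:linear}
Let $p$ be a prime, and let $z$ be a $k\times k$ matrix over $\F_p$ such
that $z$ and $z-1$ are invertible. The {\em linear gate} $U_z$ is
\[
\ket{x_1}^{X_1}\ket{x_2}^{X_2}\longmapsto
\ket{x_1+x_2}^{Y_1}\ket{x_1+zx_2}^{Y_2},\qquad x_1,x_2\in\F_p^k.
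\]
Any two of the four labels determine the other two. Taking $\sigma$ to
be a matrix unit in the definition, it follows that $U_z$ is perfect.

\begin{theorem}[Capacity region of linear gates]
\label{thm:linear}
Suppose some subspace $H\subseteq\F_p^k$ of dimension at least $k/3$
satisfies $H\cap zH=\{0\}$. Then, for every budget $E$, the capacity
region of $U_z$ is $\cR(k\log p,E)$. The hypothesis holds whenever $z$
is multiplication by an element of $\F_{p^k}\setminus\F_p$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:outer} and Lemma~\ref{lem:share}, it suffices to
achieve the operating points with $K=k\log p$. For plain$_j$, the other
sender inputs $\ket{0}$. For dense$_1$, sender $A_2$ inputs half of a
maximally entangled state shared with $B_1$. Then $B_1$ holds
$(x_1+x_2,x_2)$, which he converts to $(x_1,x_1+zx_2)$. His second
register is now maximally entangled with $Y_2$, in a state that does not
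depend on $x_1$. So $X_1$ reaches him noiselessly, and $A_1$ can use
superdense coding. The point dense$_2$ is similar.

Next consider three uses of the gate, and write $z$ also for the
resulting block diagonal matrix on $\F_p^{3k}$. There is a subspace
$H'\subseteq H^3$ of dimension exactly $k$, and $H'\cap zH'=\{0\}$. Let
$P,Q$ be $3k\times k$ matrices of indeterminates. The polynomial
$\det L_1=\det(zP\,|\,Q\,|\,P)$ is nonzero: let the columns of $P$ span
$H'$, and those of $Q$ span a complement of $H'+zH'$. The polynomial
$\det L_2=\det(zQ\,|\,zP\,|\,Q)$ is nonzero too: let the columns of $Q$
span $H'$, and those of $zP$ span that complement. Hence their product
is nonzero at some $P,Q$ with entries in a large enough field
$\F_{p^\nu}$.

After choosing an $\F_p$-basis of this field, $3\nu$ uses of $U_z$ act
on labels in $\F_{p^\nu}^{3k}$ by the same formula. So \eqref{eq:in} and
\eqref{eq:out} implement the aligned map with $G=\F_{p^\nu}^k$. Since
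$\log|G|=\nu K$, Lemma~\ref{lem:align} gives the cis and trans points
with zero error.

Finally, let $z\in\F_{p^k}$ have degree $r\ge2$ over $\F_p$. In
$\F_p(z)$, the span $H_0$ of $1,z^2,\ldots,z^{2\lfloor r/2\rfloor-2}$
has dimension $\lfloor r/2\rfloor\ge r/3$, and $H_0\cap zH_0=\{0\}$. As
a vector space over $\F_p(z)$, the field $\F_{p^k}$ is a direct sum of
$k/r$ copies of $\F_p(z)$. Take for $H$ the sum of the corresponding
copies of $H_0$.
\end{proof}

\head{Remark}
The smallest example is over $\F_4$. It is a circuit of controlled-NOT
gates taking two qubits from each sender. Its sum capacity is $2$ bits
without entanglement, $8/3$ with cis entanglement alone, $8/3$ with
trans entanglement alone, and $4$ with both.

\section{Beam splitter}
\label{sec:bs}
\begin{theorem}[Irrational transmissivity]
\label{thm:irr}
If $\eta\in(0,1)$ is irrational, then $\cD_\eta(e)=\cR(1,e)$ for every
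budget $e$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:outer} and Lemma~\ref{lem:share}, it suffices to
approach each operating point with $K=\log N$, up to an arbitrarily
small multiple of $\log N$, using entanglement only on the listed links.
A small excess of entanglement on those links is removed by leaving the
channel idle for a small fraction of the time.

Coherent states and heterodyne detection achieve $\log(1+\eta N)$, which
gives plain$_j$. For dense$_j$, each sender inputs half of a two-mode
squeezed vacuum shared with $B_j$, with $N/2$ photons per mode. This
costs $g(N/2)$ ebits per link. Sender $A_j$ first displaces her half by
a complex code symbol $\alpha$ of mean power $N/2$. The product of the
two squeezed states is invariant under applying the same real beam
splitter on both sides. So if $B_j$ applies the beam splitter to his two
shares, he obtains a two-mode squeezed vacuum with one half displaced by
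$\sqrt\eta\,\alpha$. Continuous variable dense coding~\cite{bk} turns
this into a complex Gaussian channel with noise variance $O(1/N)$, whose
capacity is $2\log N-O(1)$. These two constructions work for every
$\eta\in(0,1)$.

For the cis and trans points, put $z:=-\eta/(1-\eta)$, which is
irrational.

\head{Codebook}
Let $q$ be a large denominator of a convergent of $z$. Take $P=1$ and
$Q=\beta\in[1,2]$, so that
\[
L_1(a)=a_1z+a_2\beta+a_3,\qquad L_2(a)=\beta\,(a_1z+a_2z/\beta+a_3).
\]
We claim that for some $c\in(0,1)$ depending only on $z$, we can choose
$\beta$ so that
\begin{equation}
\label{eq:gap}
c/q^2\le|L_j(a)|\le q/c\qquad(j=1,2)
\end{equation}
for all nonzero $a\in\mathbb{Z}^3$ with $\max_l|a_l|<q$. The upper bound
is clear, and Fact~\ref{fact:cf} gives the lower bound when $a_2=0$. Fix
$a_1$ and $a_2\ne0$. In any unit interval, the set of $t$ for which
$a_1z+a_2t$ is within $c/q^2$ of an integer has measure at most
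$2c/q^2$. Apply this with $t=\beta$ and with $t=z/\beta$; in the second
case $|d\beta/dt|\le4/|z|$. There are fewer than $4q^2$ pairs
$(a_1,a_2)$, so the excluded values of $\beta$ have measure $O_z(c)$.
This proves the claim for small $c$.

Take intervals with $|\cU|=\lfloor q/2\rfloor$ and
$|\cV|=\lfloor q/\log q\rfloor$. All arguments of $L_1,L_2$ in
\eqref{eq:in} and \eqref{eq:out} then lie in $\{0,\ldots,q-1\}$. Put
$b:=1+2q^3/c^2$. For a string of $\ell$ such triples, consider the
number $\sum_{k=0}^{\ell-1}b^kL_j(a^{(k)})$. If two strings last differ
in position $k$, then by \eqref{eq:gap} their numbers differ by at least
\begin{equation}
\label{eq:sep}
b^k\frac{c}{q^2}-\frac qc\cdot\frac{b^k-1}{b-1}\ \ge\ \frac{c}{2q^2}.
\end{equation}

\head{Encoding}
Sender $A_i$ holds $\ell$ triples of digits. She forms
$x_i:=\sum_kb^kx_i^{(k)}$, with each $x_i^{(k)}$ as in \eqref{eq:in}.
Let $\tau:=b^{-\ell/2}$. Fix a smooth real wave function supported in
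$[-1,1]$, and rescale it to a normalised packet of half-width
$\omega\tau$. Here $\omega>0$ is small and depends only on $\eta$ and
$q$. Sender $A_1$ maps her basis state to the packet centred at position
$\tau x_1/\sqrt\eta$, and $A_2$ maps hers to the packet centred at
$\tau x_2/\sqrt{1-\eta}$. By \eqref{eq:sep}, distinct basis states have
disjoint packets, so these maps are isometries.

Every superposition of these disjoint packets has mean squared position
$O(\tau^2b^{2\ell})$ and mean squared momentum $O(\tau^{-2})$. Both are
$O(b^\ell)$, with constants independent of $\ell$. The photon constraint
therefore allows $\ell=\log N/\log b-O(1)$.

\head{Decoding}
The beam splitter rotates the two position coordinates. It maps a
product of two packets to a translate of one fixed two-mode wave
function $\Psi$, supported in $[-2\omega\tau,2\omega\tau]^2$. The
translate is centred at
\[
\Bigl(\tau(x_1+x_2),\ -\tau\sqrt{(1-\eta)/\eta}\,(x_1+zx_2)\Bigr).
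\]
Each receiver removes the last terms of \eqref{eq:out}, for all $\ell$
digits, by a controlled displacement. By \eqref{eq:sep}, if $\omega$ is
small enough, his wave function then lies in a union of disjoint
intervals of length $4\omega\tau$, one for each string of arguments of
$L_j$. He isometrically separates the label of the interval from the
position inside it. The two inner positions are left in the state
$\Psi$, whatever the digits. Thus one channel use implements $\ell$
parallel copies of the aligned map exactly.

\head{Error probability}
By Lemma~\ref{lem:align}, each copy yields a classical interference
channel with $|\cV|^2$ symbols per user and error probability
$\epsilon=O(1/\log q)$. Use independent uniformly random outer codes,
treating interference as noise. By Fano's inequality and Shannon's
theorem, each user achieves $2(1-\epsilon)\log|\cV|-1$ bits per copy
with vanishing error. In units of $\log N$, the rate and the
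entanglement per link tend, as $N\to\infty$, to
\[
\frac{2(1-\epsilon)\log|\cV|-1}{\log b}
\qquad\text{and}\qquad\frac{\log|\cV|}{\log b}.
\]
As $q\to\infty$, these tend to $2/3$ and $1/3$.
\end{proof}

We now turn to rational $\eta$. In the cis code, what $B_1$ does not
know about the input of $A_1$, given her message, is hidden inside the
input of $A_2$. At the other output it is not hidden. The next lemma
shows that a rational beam splitter cannot make this distinction
completely.

Its proof transfers the entropic sumset inequalities of Ruzsa and of
Kaimanovich and Vershik (see \cite{tao}) to bosonic systems with quantum
side information. Quantum versions of such inequalities were proposed by
Bu, Gu and Jaffe~\cite{bgj}, and Goodarzi~\cite{goodarzi} proved
submodularity for discrete quantum convolutions. The pigeonhole step
follows the proof of the asymmetric Balog-Szemer\'edi-Gowers
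theorem~\cite{taovu}.

\begin{lemma}
\label{lem:dilate}
Let $\eta\in(0,1)$ be rational with denominator $h$. Let $X_1Z_1$ and
$X_2Z_2$ be independent, where each $X_i$ has $n$ modes and at most $nN$
photons on average, $N\ge1$. For the outputs of the beam splitter, put
$\Delta_j:=S(Y_j|Z_1Z_2)-S(X_2|Z_2)$. Then for $j=1,2$ and every
positive integer $r$,
\[
\Delta_{3-j}\le2^r\Delta_j+\frac{6h}{r}\,n\log N+c(\eta,r)\,n,
\]
where $c(\eta,r)$ depends only on $\eta$ and $r$.
\end{lemma}
\begin{proof}
Take $O(2^r)$ independent copies of the two pairs, and let $Z$ consist
of all their side systems. A subspace $\cW$ of real linear combinations
of the $n$-mode registers defines a subsystem with $n\dim\cW$ modes, by
applying an orthonormal basis of $\cW$ to the annihilation operators.
Let $F(\cW)$ be its entropy conditioned on $Z$. We write
$F(a,b,\ldots)$ for the value on the span of $a,b,\ldots$, so $F(a)$ is
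unchanged when $a$ is rescaled. The symbol $\lesssim$ denotes an
inequality up to $c(\eta,r)n$.

The energy bound gives $|F(a)|\lesssim n\log N$. Call combinations
{\em disjoint} if they involve disjoint sets of copies; $F$ is additive
on disjoint subspaces. If $a,b$ are linearly independent modulo $\cW$,
then
\begin{equation}
\label{eq:sub}
F(\cW,a,b)+F(\cW)\lesssim F(\cW,a)+F(\cW,b).
\end{equation}
This is Fact~\ref{fact:dpt} for the components of $a,b$ orthogonal to
$\cW$, conditioned on $Z$ and the subsystem of $\cW$.

Three inequalities follow for nonzero $a,b,c$:
\begin{align}
F(a)&\lesssim F(a+b),\label{eq:mono}\\
F(a+b+c)+F(a)&\lesssim F(a+b)+F(a+c),\label{eq:kv}\\
F(a-b)+F(c)&\lesssim F(a-c)+F(b-c).\label{eq:ruzsa}
\end{align}
In the first two, $a,b,c$ are pairwise disjoint. In the third, $a,b$ are
linearly independent and $c$ is disjoint from both. For \eqref{eq:mono},
apply \eqref{eq:sub} with $\cW=0$ to $a+b$ and $b$. For \eqref{eq:kv},
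apply it with $\cW=\langle a+b+c\rangle$ to $b$ and $c$, and use
additivity. For \eqref{eq:ruzsa}, apply it with
$\cW=\langle a-b\rangle$ to $b$ and $b-c$. This gives
$F(a,b)+F(c)+F(a-b)\lesssim F(a,b)+F(a-c,b-c)$, and the last term is
split by \eqref{eq:sub} with $\cW=0$.

Let $X$ denote a copy of $X_2$. For a suitable fixed multiple $U$ of a
copy of $X_1$, the output $Y_j$ corresponds to $X+U$ and $Y_{3-j}$ to
$X+\lambda U$, where $\lambda=-(\eta/(1-\eta))^{\pm1}$. Write
$\lambda=k_1/k_2$ with integers satisfying $|k_1|+|k_2|=h$.

Let $f(m)$ be the value of $F$ on a sum of $m$ copies of $U$. Since
$f(2^r)-f(1)\lesssim2n\log N$, some power of two $m<2^r$ satisfies
\[
\delta:=f(2m)-f(m)\lesssim\frac2r\,n\log N.
\]
Let $W,W',W''$ denote sums of $m$ fresh copies of $U$. We have
$\delta\gtrsim0$ by \eqref{eq:mono}. Together with \eqref{eq:ruzsa} for
$(a,b,c)=(W,W',-W'')$, this gives $F(W\pm W')\lesssim F(W)+2\delta$.

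Suppose $V$ is disjoint from $W$ and $F(W+V)\lesssim F(W)+\delta$. We
claim that for integers $|k|\le h$,
\begin{equation}
\label{eq:mult}
F(W+kV)\lesssim F(W)+3|k|\delta.
\end{equation}
Take $W'$ disjoint from $V$ and $W$. Apply \eqref{eq:ruzsa} to
$(W+kV,\mp V,\pm W')$, and then \eqref{eq:kv} if $k\ne0$, to get
\begin{align*}
F(W+(k\pm1)V)&\lesssim F(W+kV\mp W')+F(W'+V)-F(W)\\
&\lesssim F(W+kV)+F(W\mp W')+F(W+V)-2F(W)\\
&\lesssim F(W+kV)+3\delta.
\end{align*}
The claim follows by induction on $|k|$. Its hypothesis holds when $V$
is a copy of $W$, and by \eqref{eq:mono} when $V=U$. So \eqref{eq:ruzsa}
for $(k_2W,-k_1U,W')$ yields
\[
F(W+\lambda U)\lesssim F(W'-k_2W)+F(W'+k_1U)-F(W')
\lesssim F(W)+3h\delta.
\]
Iterating \eqref{eq:kv} gives $F(X+W)\lesssim F(X)+m\Delta_j$. Finally,
by \eqref{eq:mono} and \eqref{eq:kv},
\begin{align*}
F(X+\lambda U)\lesssim F(X+W+\lambda U)
&\lesssim F(X+W)+F(W+\lambda U)-F(W)\\
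&\lesssim F(X)+m\Delta_j+3h\delta.
\end{align*}
Since $m<2^r$ and $\Delta_j\gtrsim0$, the lemma follows.
\end{proof}

Let $d_{\rm cis}(\eta)$ be the maximum of $d_1+d_2$ over $\cD_\eta(e)$
when $e_{11}=e_{22}=\infty$ and $e_{12}=e_{21}=0$. Define
$d_{\rm trans}(\eta)$ in the same way with $0$ and $\infty$ exchanged.

\begin{theorem}[Rational transmissivity]
\label{thm:rat}
If $\eta\in(0,1)$ is rational, then $d_{\rm cis}(\eta)<4/3$ and
$d_{\rm trans}(\eta)<4/3$. On $(0,1)$, both functions are continuous
exactly at the irrational points. For the other fourteen budgets
$e\in\{0,\infty\}^{2\times2}$, we have $\cD_\eta(e)=\cR(1,e)$ for every
$\eta\in(0,1)$.
\end{theorem}
\begin{proof}
For the cis budget and the trans budget, $\cR(1,e)$ is given by
$2d_1+d_2\le2$ and $d_1+2d_2\le2$. Its only point of sum $4/3$ is
$(2/3,2/3)$. As $\cD_\eta(e)$ is compact, it suffices to exclude this
point.

Suppose it belongs to $\cD_\eta(e)$. Then there is a sequence of codes
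with $N,n\to\infty$, vanishing error, and both rates
$(2/3-o(1))\log N$. The conditional entropies of $X_i$ and $Y_j$,
divided by $n\log N$, are bounded. Pass to a subsequence along which
they all converge, and denote the limits by $\bar S$, and those of
mutual informations by $\bar I$. Note that
$\bar S(X_i),\bar S(Y_j)\le1$. Taking this limit in
Lemma~\ref{lem:dilate}, and then letting $r\to\infty$, we get
\begin{equation}
\label{eq:rigid}
\bar S(Y_j|Z_1Z_2)=\bar S(X_2|Z_2)\quad\Longrightarrow\quad
\bar S(Y_{3-j}|Z_1Z_2)\le\bar S(X_2|Z_2).
\end{equation}

\head{Cis entanglement}
By \eqref{eq:own}, $2/3\le2\bar S(X_1)$. By \eqref{eq:other},
$2/3\le1-\bar S(X_1)$. Hence $\bar S(X_1)=1/3$, and likewise
$\bar S(X_2)=1/3$. So \eqref{eq:other} and its counterpart for user~1
are tight in the limit. With $Z_1:=M_1Z_{11}$, this gives
\[
\bar S(Y_1)=\bar S(Y_2)=1,\qquad\bar S(Y_1|Z_1)=1/3=\bar S(X_2).
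\]
By \eqref{eq:rigid} with $Z_2$ trivial, $\bar S(Y_2|Z_1)\le1/3$.
Therefore $\bar I(Z_1:Y_1)+\bar I(Z_1:Y_2)\ge4/3$. But \eqref{eq:clone}
bounds this sum by $2/3$, a contradiction.

\head{Trans entanglement}
Put $T:=Z_{12}$. By \eqref{eq:own},
$\bar J=\bar S(X_1)-\bar S(X_1|M_1)\ge2/3$. By \eqref{eq:other},
\eqref{eq:aux2} and the Araki-Lieb bound,
$1/3\ge\bar S(X_1|T)\ge\bar J-\bar S(X_1|M_1)$. These inequalities and
their counterparts for $A_2$ force
\[
\bar S(X_i)=1,\qquad\bar S(X_i|M_i)=1/3\qquad(i=1,2).
\]
By \eqref{eq:noise} and \eqref{eq:other},
\[
1/3=\bar S(X_2|M_2)\le\bar S(Y_2|M_1M_2T)\le\bar S(Y_2|M_2T)\le1/3,
\]
so equality holds throughout. This has two consequences.

First, \eqref{eq:rigid} with $Z_1=M_1T$ and $Z_2=M_2$ gives
$\bar S(Y_1|M_1M_2T)\le1/3$. Second, $M_1$ is independent of $M_2T$, so
$\bar I(M_1:Y_2|M_2)\le\bar I(M_1:Y_2|M_2T)=0$. Hence, by
\eqref{eq:noise},
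\[
\bar S(Y_2|M_1M_2)=\bar S(Y_2|M_2)\ge\bar S(X_1)=1.
\]
Exchanging the users gives $\bar S(Y_1|M_1M_2)\ge1$ as well. Therefore
\[
\bar I(T:Y_1|M_1M_2)+\bar I(T:Y_2|M_1M_2)\ge4/3.
\]
But \eqref{eq:clone}, averaged over the messages, bounds this sum by
$2\bar S(X_1|M_1)=2/3$, again a contradiction.

\head{Continuity and the other budgets}
Both functions equal $4/3$ at irrational points by
Theorem~\ref{thm:irr}, so they are discontinuous at rational points. Now
fix an irrational $\eta$, and fix $q$ and $\beta$ as in the proof of
that theorem. The construction uses irrationality only through the
finitely many inequalities \eqref{eq:gap}. With $c$ halved, these hold
on a neighbourhood of $\eta$. On that neighbourhood both functions are
at least $4/3-o(1)$, as $q\to\infty$. They never exceed $4/3$, so they
are continuous at $\eta$.

For each of the other fourteen budgets, the set of receivers entangled
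with one sender contains the set entangled with the other. So one of the
two constraints implies the other, and $\cR(1,e)$ is a triangle. Its
nonzero corners are plain or dense points permitted by the budget, and
these are achievable for every $\eta$.
\end{proof}

\head{Remark}
The gains in degrees of freedom require a lossless channel. Suppose each
input first passes through a pure loss channel of fixed transmissivity
$\kappa\in(0,1)$, and regard this as part of the encoder. Applying
\eqref{eq:noise} to the vacuum input of the loss channel gives
$S(X|MCT)\ge-O_\kappa(n)$. Then \eqref{eq:own}, \eqref{eq:other} and
\eqref{eq:aux2} give $R_1+R_2\le\log N+O(1)$ for every budget.

\section{Conclusions}
\label{sec:concl}
On the linear gates of Theorem~\ref{thm:linear}, and in degrees of
freedom on lossless beam splitters of irrational transmissivity, trans
entanglement is exactly as valuable as cis entanglement. Either one
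alone raises the sum rate by a third, and the two together double it.

We have not determined $d_{\rm cis}(\eta)$ or $d_{\rm trans}(\eta)$ at
any rational $\eta$, and we do not know whether they are equal there.
For the balanced beam splitter, we do not know whether either exceeds
$1$. It is also open which perfect gates, beyond those of
Theorem~\ref{thm:linear}, attain the outer bound. Finally, it would be
useful to know how much of the gain remains at moderate photon number
and small loss.

\begin{thebibliography}{99}
\small
\bibitem{bk} S.~L. Braunstein and H.~J. Kimble. Dense coding for
continuous variables. {\it Phys. Rev. A} 61, 042302, 2000.
\bibitem{bgj} K.~Bu, W.~Gu and A.~Jaffe. Quantum Ruzsa divergence to
quantify magic. arXiv preprint, 2024.
\bibitem{dpt} G.~De Palma and D.~Trevisan. The generalized strong
subadditivity of the von Neumann entropy for bosonic quantum Gaussian
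systems. arXiv:2105.05627, version of May 2021.
\bibitem{devetak} I.~Devetak. The private classical capacity and quantum
capacity of a quantum channel. {\it IEEE Trans. Inf. Theory} 51, 2005.
\bibitem{eo} R.~Etkin and E.~Ordentlich. The degrees-of-freedom of the
$K$-user Gaussian interference channel is discontinuous at rational
channel coefficients. {\it IEEE Trans. Inf. Theory} 55, 2009.
\bibitem{etw} R.~Etkin, D.~Tse and H.~Wang. Gaussian interference
channel capacity to within one bit. {\it IEEE Trans. Inf. Theory} 54,
2008.
\bibitem{fawzi} O.~Fawzi, P.~Hayden, I.~Savov, P.~Sen and M.~M. Wilde.
Classical communication over a quantum interference channel.
arXiv:1102.2624.
\bibitem{goodarzi} M.~M. Goodarzi. Submodularity of entropy under
quantum convolution. arXiv:2609.40211.
\bibitem{guha} S.~Guha, I.~Savov and M.~M. Wilde. The free space optical
interference channel. {\it Proc. IEEE ISIT}, 2011.
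\bibitem{hawellek} J.~Hawellek, A.~Mohan, H.~Aghaee and C.~Deppe. The
interference channel with entangled transmitters. arXiv:2411.10067.
\bibitem{hp} P.~Hayden and J.~Preskill. Black holes as mirrors: quantum
information in random subsystems. {\it JHEP} 09, 120, 2007.
\bibitem{hdw} M.-H. Hsieh, I.~Devetak and A.~Winter.
Entanglement-assisted capacity of quantum multiple-access channels.
arXiv:quant-ph/0511228.
\bibitem{kmwy} S.~Karumanchi, S.~Mancini, A.~Winter and D.~Yang.
Classical capacities of quantum channels with environment assistance.
arXiv:1602.02036.
\bibitem{khinchin} A.~Ya. Khinchin. {\it Continued Fractions}.
University of Chicago Press, 1964.
\bibitem{lami} L.~Lami, M.~B. Plenio, V.~Giovannetti and A.~S. Holevo.
Bosonic quantum communication across arbitrarily high loss channels.
{\it Phys. Rev. Lett.} 125, 110504, 2020.
\bibitem{motahari} A.~S. Motahari, S.~Oveis-Gharan, M.-A. Maddah-Ali and
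A.~K. Khandani. Real interference alignment: exploiting the potential of
single antenna systems. {\it IEEE Trans. Inf. Theory} 60, 2014.
\bibitem{quek} Y.~Quek and P.~W. Shor. Quantum and superquantum
enhancements to two-sender, two-receiver channels. {\it Phys. Rev. A}
95, 052329, 2017.
\bibitem{sen} P.~Sen. Inner bounds via simultaneous decoding in quantum
network information theory. arXiv:1806.07276.
\bibitem{tao} T.~Tao. Sumset and inverse sumset theory for Shannon
entropy. {\it Combin. Probab. Comput.} 19, 2010.
\bibitem{taovu} T.~Tao and V.~Vu. {\it Additive Combinatorics}.
Cambridge University Press, 2006.
\bibitem{wang} Z.~Wang and L.~Jiang. Passive environment-assisted
quantum communication with GKP states. arXiv:2401.16781.
\bibitem{wsv} Y.~Wu, S.~Shamai and S.~Verd\'u. Information dimension and
the degrees of freedom of the interference channel. {\it IEEE Trans.
Inf. Theory} 61, 2015.
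\bibitem{xie} J.~Xie and S.~Ulukus. Secure degrees of freedom of one-hop
wireless networks. {\it IEEE Trans. Inf. Theory} 60, 2014.
\end{thebibliography}

\end{document}
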